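# UNIFORM APPROXIMATION BY SPARSE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regard the linear functionals of norm at most one on an infinite dimensional normed space as functions on its unit ball. Replace each by an arbitrary function within uniform distance $\theta<1$. It is proved that the new class, taken with a constant envelope, has entropy at least of order $\delta^{-2}$, and so fails Pollard's growth condition. For Hilbert space the cost of approximation is found exactly: for $0\le c\le1$, the shattering dimension at scale $h$ can be brought down to $(c^2+o(1))h^{-2}$ if and only if $\theta\ge1-c+c\log c$. For $\ell^p$, with $1<p<\infty$, a shattering dimension of order $h^{-2}$ is attainable for every $\theta>0$.

*2020 Mathematics subject classification*: primary 60F17; secondary 41A46, 46B07, 68Q32.

*Keywords and phrases*: combinatorial entropy, sparse class, shattering dimension, uniform approximation, transportation inequality, margin.

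## Introduction

This paper asks how much of the entropy of a class of functions can be removed by changing each member slightly in the supremum norm. I answer the question for classes of linear functionals. The answer extends to real-valued classes, with the best possible constant, a recent theorem of Bourneuf, Kiladjian and Thomassé (2026) on half-spaces with a margin.

Pollard (1982) placed two conditions on his entropy function $H$. Finiteness of every $H(\delta)$ gave a uniform law of large numbers (his Theorem 12). Convergence of $\sum_j2^{-j}H(2^{-j})^{1/2}$, which defines the *sparse* classes, gave a central limit theorem (his Theorem 7). He also showed that sparseness survives the passage to pointwise limits of functions (his Theorem 10). What happens under uniform limits of whole classes? A bounded class that can be approximated arbitrarily well by sparse classes, with constant envelopes, has finite entropy. If the converse held, one could always obtain the central limit theorem at the price of an arbitrarily small bias.

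The converse is plausible. A ball of Hölder functions on a cube can be approximated by a finite class, however large its entropy. The unit ball of $\ell^2$, viewed as a class of functions on the integers, is not sparse, but it becomes sparse when small coordinates are deleted.

It nevertheless fails for the linear functionals on the unit ball of Hilbert space, which form a Donsker class for every sampling distribution (see Dudley 1987 for such classes). No sparse class approximates these functionals better than the zero function does. The Main Theorem (Theorem 5) identifies the best approximation available for each bound of order $h^{-2}$ on the shattering dimension.

The closest earlier work concerns classes of sets. Alon, Hanneke, Holzman and Moran (2021) asked whether the half-spaces of Hilbert space can be modified inside a fixed margin so as to form a Vapnik-Červonenkis class, or a class of finite Littlestone dimension. Blondal, Hatami, Hatami, Lalov and Tretiak (2025) ruled out the second possibility by topology. Bourneuf, Kiladjian and Thomassé (2026) ruled out the first by Ramsey theory. These statements do not transfer to sparse classes by thresholding, because the sets $\{g>0\}$ cut out by a sparse class can be any countable family.

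The proof treats the index of the function and the sample point as gaussian vectors of high dimension, and increases their correlation in small steps. At each step the approximating function cannot rise by much on almost all pairs, or else too many points would be shattered. So some pairs stay low. A transportation argument then turns "some" back into "almost all", at negligible cost to the geometry.

## 2. Approximation and shattering

All envelopes in this paper are constant. For a class $\mathcal G$ bounded by a constant $F$, the entropy $H(\delta)$ is the supremum, over finite sets $S$, of the logarithm of the size of the smallest $\delta F$-net for $\mathcal G$ in the $L^2$ norm of the uniform distribution on $S$.

**1 DEFINITION.** Say that $\mathcal G$ *approximates $\mathcal F$ within $\theta$* if for each $f$ in $\mathcal F$ there is a $g$ in $\mathcal G$ with $\sup_x|f(x)-g(x)|\le\theta$.

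No continuity, measurability or symmetry is required of $g$, or of its dependence on $f$.

Exact constants are most easily expressed through the shattering dimension (Kearns and Schapire 1994; Alon, Ben-David, Cesa-Bianchi and Haussler 1997).

**2 DEFINITION.** Points $x_1,\dots,x_M$ are *$h$-shattered* by $\mathcal G$ if there are levels $v_1,\dots,v_M$ and, for each $\sigma$ in $\{-1,1\}^M$, a function $g_\sigma$ in $\mathcal G$ such that
$$\sigma_i\,[g_\sigma(x_i)-v_i]\ge h\quad\text{for every }i.$$
Write $V(h)$ for the supremum of such $M$, and put
$$\kappa(\mathcal G)=\liminf_{h\to0}\,h\,V(h)^{1/2}.$$

Two standard facts connect $V$ with entropy. First, there are at least $e^{M/8}$ sign vectors of length $M$ that differ pairwise in at least $M/4$ places. The corresponding $g_\sigma$ are at least $h$ apart in $L^2$ of the uniform distribution on the shattered points. Thus
$$V(h)\le8H(h/3F).\tag{1}$$
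A sparse class has $\delta^2H(\delta)\to0$, and hence $\kappa=0$.

Second, Theorem 1 of Mendelson and Vershynin (2003) provides absolute positive constants $C_1,C_2$ with the following property. For every probability measure $Q$ and $0<r<1$, a class bounded by one contains an $r$-net in $L^2(Q)$ of size at most
$$(2/r)^{C_1V(C_2r)}.\tag{2}$$

For a function $\psi$ on $[-1,1]$, let $\mathcal L_\psi$ be the class of functions
$$x\mapsto\psi(\langle u,x\rangle),\qquad|u|\le1,$$
on the unit ball of an infinite dimensional real Hilbert space. Write $\mathcal L$ when $\psi(t)=t$.

**3 EXAMPLE.** If $\mathcal L$ $h$-shatters $M$ points, averaging over uniformly distributed signs gives
$$Mh\le\mathbf E\Big\langle u_\sigma,\sum_i\sigma_ix_i\Big\rangle\le M^{1/2}.$$
Orthonormal points attain this bound. Therefore $V(h)=\lfloor h^{-2}\rfloor$ and $\kappa(\mathcal L)=1$.

The restriction of $\mathcal L$ to an orthonormal sequence has the same $V$. There, however, setting to zero all values smaller than $\theta$ in magnitude leaves at most $\theta^{-2}$ nonzero values. The result is sparse, by Theorems 9 and 10 of Pollard (1982). So the function $V$ alone does not decide whether a class has sparse approximations.

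**4 DEFINITION.** Say that $\mathcal F$ *carries* $\psi$ if, for each $N$ and each $\varepsilon>0$, there are functions $f_u$ in $\mathcal F$ and points $x_y$, both indexed by the unit vectors of $\mathbf R^N$, such that
$$|f_u(x_y)-\psi(\langle u,y\rangle)|\le\varepsilon\quad\text{for all }u,y.$$

Clearly $\mathcal L_\psi$ carries $\psi$.

## 3. The Lipschitz condition

The appropriate scale for inner products is
$$\Lambda(t)=\int_0^t\frac{ds}{1-|s|}=\operatorname{sgn}(t)\log\frac1{1-|t|},\qquad-1<t<1.$$
The factor $1-|s|$ is the squared length that remains free in each of two unit vectors after a shared component has been used to give them inner product $s$.

**5 MAIN THEOREM.** *Let $\psi$ be continuous on $[-1,1]$, and let $\theta$ and $c$ be nonnegative real numbers.*

(i) *Suppose $\mathcal F$ carries $\psi$, and $\mathcal G$ approximates $\mathcal F$ within $\theta$. If $\kappa(\mathcal G)\le c$, then*
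$$|\psi(t)-\psi(s)|\le2\theta+c\,|\Lambda(t)-\Lambda(s)|\quad\text{for all }s,t\text{ in }(-1,1).\tag{3}$$

(ii) *Conversely, suppose $\psi$ is nondecreasing and satisfies* (3). *Then $\mathcal L_\psi$ is approximated within $\theta$ by a class $\mathcal L_\phi$ for which $V(h)\le(2+c/h)^2$ for every $h>0$.*

The proof is in Section 5. For monotone $\psi$, the theorem says that an arbitrary approximation to $\mathcal L_\psi$ can do no better than a function of the inner product. For $c=0$ and any continuous $\psi$, it says that a sparse class can do no better than a constant.

**6 COROLLARY.** *Let $\mathcal F$ be the dual unit ball of an infinite dimensional real normed space $E$, regarded as a class of functions on the unit ball of $E$. Let $\mathcal G$ approximate $\mathcal F$ within $\theta$.*

(i) *If $\kappa(\mathcal G)\le c\le1$, then $\theta\ge1-c+c\log c$, with $0\log0=0$. When $E$ is a Hilbert space, equality is attained by a class with $V(h)\le(2+c/h)^2$.*

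(ii) *If $\theta<1$ and $\mathcal G$ has a constant envelope, then $\liminf_{\delta\to0}\delta^2H(\delta)>0$. In particular, $\mathcal G$ is not sparse.*

PROOF. For each $N$ and $0<\varepsilon<1$, the theorem of Dvoretzky (1961) gives a linear map $J:\mathbf R^N\to E$ with $(1-\varepsilon)|y|\le\|Jy\|\le|y|$. For a unit vector $u$, the functional $Jy\mapsto(1-\varepsilon)\langle u,y\rangle$ has norm at most one. Extend it by the Hahn-Banach theorem to see that $\mathcal F$ carries $\psi(t)=t$.

For this $\psi$, condition (3) is equivalent to
$$2\theta\ge\int_{-1}^1\Big(1-\frac c{1-|t|}\Big)^+dt=2(1-c+c\log c).$$
That proves (i). If $\theta<1$, choose $c>0$ with $1-c+c\log c>\theta$. Then $\kappa(\mathcal G)>c$, and (1) gives (ii). ∎

The problem of half-spaces with a margin has an equally exact answer.

**7 COROLLARY.** *Fix $0<\gamma<1$. Let $\mathcal G$ be a class of real functions on the unit sphere of an infinite dimensional Hilbert space. Suppose that for each unit vector $u$ it contains a $g_u$ such that*
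$$g_u(x)\ge1\ \text{ if }\langle u,x\rangle\ge\gamma,\qquad g_u(x)\le-1\ \text{ if }\langle u,x\rangle\le-\gamma.$$
*Then $\kappa(\mathcal G)\ge1/\Lambda(\gamma)$, and this bound is attained.*

PROOF. Truncate each $g_u$ to $[-1,1]$, which cannot increase $V$. Take $\gamma<\gamma'<1$. Let $\psi$ be the odd function that vanishes on $[0,\gamma]$, equals $2$ on $[\gamma',1]$, and is linear in between. Then $|g_u(x)-\psi(\langle u,x\rangle)|\le1$. At $t=-s=\gamma'$, inequality (3) becomes
$$4\le2+2\kappa(\mathcal G)\Lambda(\gamma').$$
Let $\gamma'$ decrease to $\gamma$.

For attainment, apply part (ii) of the Main Theorem, with $\theta=0$, to the truncation of $\Lambda/\Lambda(\gamma)$ to $[-1,1]$. ∎

A Vapnik-Červonenkis class of $\pm1$-valued functions has bounded $V$, and hence $\kappa=0$. The corollary therefore also gives the negative answer to the question of Alon, Hanneke, Holzman and Moran.

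Outside Hilbert space, approximation can lower the order of growth. On $\ell^p$, with $1<p<2$ and conjugate exponent $q>2$, the coordinate vectors show that $V(h)\ge\lfloor h^{-q}\rfloor$. An arbitrarily small perturbation reduces the exponent to $2$, the limit set by Corollary 6.

**8 THEOREM.** *Let $1<p<\infty$ and $\theta>0$. The dual unit ball of $\ell^p$, as a class on the unit ball of $\ell^p$, is approximated within $\theta$ by a class with $V(h)\le C^2h^{-2}$, where $C$ depends only on $p$ and $\theta$.*

PROOF. Take $u$ in the unit ball of $\ell^q$ and $x$ in the unit ball of $\ell^p$. The Mazur maps
$$\alpha_k=\operatorname{sgn}(u_k)|u_k|^{q/2},\qquad\beta_k=\operatorname{sgn}(x_k)|x_k|^{p/2}$$
send them into the unit ball of $\ell^2$. Omit terms with $\alpha_k\beta_k=0$, and put $y_k=\log|\alpha_k/\beta_k|$ and $r=1-2/p$. Then $|r|<1$ and
$$u_kx_k=\alpha_k\beta_ke^{ry_k},\qquad|\alpha_k\beta_k|\le e^{-|y_k|}(\alpha_k^2+\beta_k^2).$$

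Choose a smooth function $\chi$ of compact support with $0\le\chi(y)\le e^{ry}$, and with $\chi(y)=e^{ry}$ for $|y|\le R$. The function
$$g_u(x)=\sum_k\alpha_k\beta_k\chi(y_k)$$
differs from $\sum_k u_kx_k$ by at most $2e^{-(1-|r|)R}$. This is less than $\theta$ for large $R$.

Write $\chi(y)=\int e^{i\omega y}\hat\chi(\omega)\,d\omega$, and put $C=\int|\hat\chi|$. Then
$$g_u(x)=\sum_k\int\big(\alpha_k|\alpha_k|^{i\omega}\big)\,\overline{\big(\beta_k|\beta_k|^{i\omega}\big)}\;\hat\chi(\omega)\,d\omega.$$
This is the real inner product of a vector depending only on $u$ with a vector depending only on $x$, each of norm at most $C^{1/2}$. Example 3 gives the bound on $V$. ∎

I do not know the best constant for $\ell^p$ when $p\ne2$, or whether part (ii) of the Main Theorem holds without monotonicity.

## 4. Gaussian charts

Throughout this section $N$ tends to infinity through a fixed infinite set of integers. For each $N$, let $K_N(u,y)$ be a real function of two unit vectors in $\mathbf R^N$. Assume that the $K_N$ are bounded by a common constant. Assume also that each class $\{K_N(u,\cdot)\}$ has shattering dimension at most $V(h)$, where $V(h)$ is finite for every $h>0$ and does not depend on $N$.

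Write $\mu$ for the $N(0,I/N)$ distribution on $\mathbf R^N$. Let $\xi$ and $\zeta$ be independent, each with distribution $\mu$. The dependence on $N$ will usually be suppressed.

**9 DEFINITION.** Let $|t|<1$ and $w=1-|t|$. A *chart at $t$* consists, for all large $N$, of vectors $a,b$ in $\mathbf R^N$ and Borel maps $U,Y$ from $\mathbf R^N$ to its unit sphere, with finite ranges, such that

(i) $|a|$ and $|b|$ stay bounded, and $\langle a,b\rangle\to t$;

(ii) $\mathbf E|U(\xi)-a-w^{1/2}\xi|^2+\mathbf E|Y(\zeta)-b-w^{1/2}\zeta|^2\to0$.

Put $k(\xi,\zeta)=K_N(U(\xi),Y(\zeta))$. Say that the chart *reaches* $v$ if
$$\liminf_N\mathbf P\{k(\xi,\zeta)\le v\}>0.$$

The finite ranges make $k$ measurable, whatever $K_N$ may be. The inner products $\langle a,\zeta\rangle$, $\langle\xi,b\rangle$ and $\langle\xi,\zeta\rangle$ have variances of order $1/N$. Hence every chart at $t$ satisfies
$$\langle U(\xi),Y(\zeta)\rangle\to t\quad\text{in probability.}\tag{4}$$

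I need one fact about gaussian measure. If $A$ is a Borel set with $\mu A>0$, there is a Borel map $T_A$ that carries $\mu$ onto the conditional distribution $\mu(\cdot\mid A)$ and satisfies
$$\mathbf E|T_A\xi-\xi|^2\le\frac2N\log\frac1{\mu A}.\tag{5}$$
This is the transportation inequality of Talagrand (1996), rescaled, with the optimal coupling realized by a map (Brenier 1991).

The first lemma turns a positive probability into a probability close to one. Its first half is a simple form of the regularity lemma for classes of finite entropy (compare Lovász and Szegedy 2010). Its second half follows Marton (1986) in using transportation to express concentration of measure. The use of concentration as an approximate Ramsey theorem is an idea found in Gromov and Milman (1983).

**10 LEMMA.** *Suppose some chart at $t$ reaches $v$. Then, for each $\delta>0$ and $0<\varepsilon<1$, there is a chart at $t$ for which*
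$$\mathbf P\{k(\xi,\zeta)>v+\delta\}\le\varepsilon\quad\text{for all large }N.$$

PROOF. Choose $p>0$ so that the given chart has $\mathbf P\{k\le v\}\ge p$ for all large $N$. Put $r=\delta(\varepsilon p)^{1/2}/4$.

Apply (2), after rescaling, to the distribution of $Y(\zeta)$. It gives functions $k_1,\dots,k_n$, with $n$ bounded independently of $N$, and a Borel partition $A_1,\dots,A_n$ of $\mathbf R^N$, such that $k(x,\cdot)$ lies within $r$ of $k_j$ in $L^2(\mu)$ whenever $x\in A_j$. By Chebyshev's inequality,
$$\mu\{z:|k(x,z)-k_j(z)|>\delta/2\}\le\varepsilon p/4\quad\text{for }x\in A_j.\tag{6}$$

Define $B_j=\{k_j\le v+\delta/2\}$. From (6),
$$\sum_j\mu A_j\,\mu B_j\ge p-\varepsilon p/4\ge3p/4.$$
Indices with $\mu B_j<p/2$ contribute at most $p/2$ to this sum. So there is a $j$ for which $A=A_j$ and $B=B_j$ satisfy
$$\mu A\ge p/(4n),\qquad\mu B\ge p/2.$$
Using (6) again,
$$\mathbf P\{k(\xi,\zeta)>v+\delta\mid\xi\in A,\ \zeta\in B\}\le\varepsilon/2.$$

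Keep $a$ and $b$, but replace $U$ by $U\circ T_A$ and $Y$ by $Y\circ T_B$. The last display is then the required inequality. It remains to check condition (ii) of Definition 9. Writing $\|\cdot\|_2$ for the root mean square norm,
$$\|U(T_A\xi)-a-w^{1/2}\xi\|_2\le(\mu A)^{-1/2}\|U(\xi)-a-w^{1/2}\xi\|_2+\|T_A\xi-\xi\|_2.$$
Because $\mu A$ is bounded away from zero, both terms tend to zero, the second by (5). The same argument applies to $Y$. ∎

The second lemma moves a chart away from the origin. The constant in the Main Theorem comes from here.

**11 LEMMA.** *Suppose $M\ge2$ is an integer with $V(h)<M$. Put*
$$\ell=\log\frac{M^{1/2}+1}{M^{1/2}-1}.$$
*Define $t'$ by $\Lambda(t')=\Lambda(t)+\tau\ell$, where $\tau=\pm1$ and $\tau t\ge0$. If some chart at $t$ reaches $v$, then for each $\delta>0$ some chart at $t'$ reaches $v+2h+\delta$.*

PROOF. Put $\varepsilon=1/(M2^M)$ and $v'=v+\delta$. By Lemma 10, there is a chart at $t$ with
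$$\mathbf P\{k(\xi,\zeta)>v'\}\le\varepsilon\quad\text{for all large }N.\tag{7}$$

Set $\rho=1/(1+M^{1/2})$ and $\eta=2\rho$. Notice that $(1-\rho)M^{-1/2}=\rho$ and $1-\eta=e^{-\ell}$. With $w=1-|t|$, the second identity gives
$$t'=t+\tau w\eta,\qquad1-|t'|=w(1-\eta).\tag{8}$$

Take independent $z_0,\dots,z_M$, each with distribution $\mu$. For $\sigma$ in $\{-1,1\}^M$ and $1\le i\le M$, define
$$\xi_\sigma=\rho^{1/2}z_0+\Big(\frac{1-\rho}M\Big)^{1/2}\sum_{j=1}^M\sigma_jz_j,\qquad\zeta_i=\tau\big[\rho^{1/2}z_0+(1-\rho)^{1/2}z_i\big].$$
Each of these vectors has distribution $\mu$. The cross covariance of $\xi_\sigma$ and $\zeta_i$ equals $\tau\rho(1+\sigma_i)I/N$. Thus the two vectors are independent when $\sigma_i=-1$, and have correlation $\tau\eta$ when $\sigma_i=1$.

Write $\pi$ for the probability that $k<v'+2h$ at a pair with correlation $\tau\eta$. The points $Y(\zeta_1),\dots,Y(\zeta_M)$ are never $h$-shattered at the common level $v'+h$. So there is always a pair $(\sigma,i)$ for which either
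$$\sigma_i=-1\ \text{ and }\ k(\xi_\sigma,\zeta_i)>v',$$
or
$$\sigma_i=1\ \text{ and }\ k(\xi_\sigma,\zeta_i)<v'+2h.$$
There are $M2^{M-1}$ pairs with each sign. From (7), $1\le M2^{M-1}(\varepsilon+\pi)$. That is, $\pi\ge\varepsilon$.

A pair with correlation $\tau\eta$ can be represented as
$$\eta^{1/2}z+(1-\eta)^{1/2}\xi,\qquad\tau\eta^{1/2}z+(1-\eta)^{1/2}\zeta,$$
where $z$ has distribution $\mu$ and is independent of $(\xi,\zeta)$. For fixed $z$, define
$$U_z(x)=U\big(\eta^{1/2}z+(1-\eta)^{1/2}x\big),\qquad a_z=a+(w\eta)^{1/2}z,$$
$$Y_z(x)=Y\big(\tau\eta^{1/2}z+(1-\eta)^{1/2}x\big),\qquad b_z=b+\tau(w\eta)^{1/2}z.$$
Let $G$ be the set of $z$ for which
$$\mathbf P\{K_N(U_z(\xi),Y_z(\zeta))<v'+2h\}\ge\varepsilon/2.$$
Because $\pi\ge\varepsilon$, we have $\mu G\ge\varepsilon/2$.

Put $w'=w(1-\eta)$. With expectations taken over $\xi$ and $\zeta$ only, define
$$\begin{aligned}\Delta(z)={}&\mathbf E|U_z(\xi)-a_z-w'^{1/2}\xi|^2+\mathbf E|Y_z(\zeta)-b_z-w'^{1/2}\zeta|^2\\&+\big||z|^2-1\big|+|\langle a,z\rangle|+|\langle b,z\rangle|.\end{aligned}$$
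The $\mu$-integral of the first two terms is exactly the quantity in condition (ii) of Definition 9. The integrals of the other three terms are of order $N^{-1/2}$. Hence $\int\Delta\,d\mu\to0$.

For each large $N$, choose $z$ in $G$ with $\Delta(z)\le(2/\varepsilon)\int\Delta\,d\mu$. For these choices, $a_z$ and $b_z$ stay bounded, and $\langle a_z,b_z\rangle\to t+\tau w\eta$. By (8), the collection $a_z,b_z,U_z,Y_z$ is a chart at $t'$. It reaches $v'+2h$ because $z$ belongs to $G$. ∎

## 5. Proof of the main theorem

Begin with part (i). Because $\mathcal F$ carries $\psi$, for each $N$ there are functions $g_u$ in $\mathcal G$ and points $x_y$ such that $K_N(u,y)=g_u(x_y)$ satisfies
$$|K_N(u,y)-\psi(\langle u,y\rangle)|\le\theta+1/N\tag{9}$$
for all unit vectors $u,y$ in $\mathbf R^N$.

The shattering dimension $V$ of $\mathcal G$ is nonincreasing, and it is finite at arbitrarily small scales because $\kappa(\mathcal G)<\infty$. It is therefore finite at every scale. The assumptions of Section 4 hold, both for $K_N$ and for $-K_N$. Combining (4), (9) and the continuity of $\psi$ gives the implication
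$$\text{if some chart at }t\text{ reaches }v,\text{ then }\psi(t)\le v+\theta.\tag{10}$$

Fix $s$ and $t$ in $(-1,1)$. Let $t_0$ be the point closest to zero in the closed interval with endpoints $s$ and $t$. Then $s$ and $t$ can each be reached from $t_0$ by moving away from the origin, and
$$|\Lambda(t)-\Lambda(s)|=|\Lambda(t)-\Lambda(t_0)|+|\Lambda(s)-\Lambda(t_0)|.\tag{11}$$

To construct a chart at $t_0$, take
$$a=|t_0|^{1/2}e_1,\qquad b=\operatorname{sgn}(t_0)\,a,\qquad w=1-|t_0|,$$
where $e_1$ is a fixed unit vector. Let $\nu$ be a Borel map into a finite subset of the unit sphere, with $\nu(x)$ within $1/N$ of $x/|x|$ for $x\ne0$. Put
$$U(x)=\nu(a+w^{1/2}x),\qquad Y(x)=\nu(b+w^{1/2}x).$$
The lengths of $a+w^{1/2}\xi$ and $b+w^{1/2}\zeta$ converge to one in mean square, so this is a chart.

The medians of $k(\xi,\zeta)$ are bounded. Restrict $N$ to a subsequence along which they converge, to $m$ say. For every $\delta>0$, the chart then reaches $m+\delta$ for the kernels $K_N$, and reaches $-m+\delta$ for the kernels $-K_N$.

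Fix $c'>c$. Because $\kappa(\mathcal G)<c'$, there are arbitrarily small $h$ for which the integer $M=\lfloor(c'/h)^2\rfloor$ exceeds both $1$ and $V(h)$. For such an $h$, the step length in Lemma 11 satisfies
$$\ell>2M^{-1/2}\ge2h/c'.$$
Each application of that lemma can therefore be made to raise the level by at most $c'\ell$.

Apply it $\lfloor|\Lambda(t)-\Lambda(t_0)|/\ell\rfloor$ times, moving from $t_0$ towards $t$. The result is a chart at a point $t_h$ with $|\Lambda(t_h)-\Lambda(t)|<\ell$, which reaches
$$m+\delta+c'|\Lambda(t)-\Lambda(t_0)|.$$
Invoke (10). Then let $h$ tend to zero through the admissible values, so that $\ell\to0$ and $t_h\to t$. This gives
$$\psi(t)\le\theta+m+\delta+c'|\Lambda(t)-\Lambda(t_0)|.$$
The same argument for $-K_N$ and $-\psi$, moving from $t_0$ towards $s$, gives
$$-\psi(s)\le\theta-m+\delta+c'|\Lambda(s)-\Lambda(t_0)|.$$
Add these inequalities and use (11). Let $\delta\to0$ and $c'\to c$. Because $s$ and $t$ were arbitrary, (3) follows.

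Now consider part (ii). For $|t|<1$ define
$$\phi(t)=\inf_{|s|<1}\big[\psi(s)+\theta+c\,(\Lambda(t)-\Lambda(s))^+\big].$$
This function is nondecreasing, and it satisfies
$$|\phi(t)-\phi(s)|\le c|\Lambda(t)-\Lambda(s)|.$$
The choice $s=t$ shows that $\phi\le\psi+\theta$. Every term in the infimum is at least $\psi(t)-\theta$: use (3) when $s<t$, and monotonicity of $\psi$ when $s\ge t$. Extend $\phi$ to $\pm1$ by taking limits. Then $\mathcal L_\phi$ approximates $\mathcal L_\psi$ within $\theta$. If $c=0$ then $\phi$ is constant and there is nothing more to prove, so assume $c>0$.

Suppose the functions $\phi(\langle u_\sigma,\cdot\rangle)$ $h$-shatter $x_1,\dots,x_M$. Define $t_i$ and $r_i$ by
$$t_i-r_i=\max_{\sigma_i=-1}\langle u_\sigma,x_i\rangle,\qquad t_i+r_i=\min_{\sigma_i=1}\langle u_\sigma,x_i\rangle,$$
and put $w_i=1-|t_i|$. Then $\phi(t_i+r_i)-\phi(t_i-r_i)\ge2h$, so that $0<r_i\le w_i$.

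If $r_i<w_i$, the Lipschitz property of $\phi$ gives $2h\le2cr_i/(w_i-r_i)$. Consequently
$$r_i\ge\frac h{c+h}\,w_i,\tag{12}$$
an inequality that also holds when $r_i=w_i$.

By convexity of the unit ball, the $u_\sigma$ may be altered so that
$$\langle u_\sigma,x_i\rangle=t_i+\sigma_ir_i\quad\text{for all }\sigma,i.$$
To see this, treat $i=1,\dots,M$ in turn. For each pair of sign vectors differing only in the $i$th place, replace the two corresponding vectors by the points of the segment between them at which $\langle\cdot,x_i\rangle=t_i\pm r_i$. For every other index the two vectors satisfy the same linear constraint, which is therefore preserved.

After replacing $x_i$ by $-x_i$ and relabelling the signs where necessary, assume that every $t_i\ge0$. Let $\bar x$ be the mean of the $x_i$, and put
$$y_\sigma=\bar x+M^{-1/2}\sum_i\sigma_i(x_i-\bar x).$$
For uniformly distributed signs,
$$\mathbf E|y_\sigma|^2=|\bar x|^2+M^{-1}\sum_i|x_i-\bar x|^2=M^{-1}\sum_i|x_i|^2\le1.$$
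Hence
$$1\ge\mathbf E\langle u_\sigma,y_\sigma\rangle=M^{-1}\sum_it_i+M^{-1/2}(1-M^{-1})\sum_ir_i.$$
Subtract the first sum, substitute from (12), and cancel the positive factor $\sum_iw_i$. What remains is
$$M^{1/2}-M^{-1/2}\le1+c/h.$$
Therefore $M\le(2+c/h)^2$, as required. ∎

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler (1997), 'Scale-sensitive dimensions, uniform convergence, and learnability', *J. ACM* **44**, 615–631.

N. Alon, S. Hanneke, R. Holzman and S. Moran (2021), 'A theory of PAC learnability of partial concept classes', *Proc. 62nd IEEE Symp. Foundations of Computer Science*; arXiv:2107.08444.

A. Blondal, H. Hatami, P. Hatami, C. Lalov and S. Tretiak (2025), 'Borsuk-Ulam and replicable learning of large-margin halfspaces', arXiv:2503.15294.

R. Bourneuf, A. Kiladjian and S. Thomassé (2026), 'Ramsey obstructions to disambiguation', arXiv:2609.16359.

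Y. Brenier (1991), 'Polar factorization and monotone rearrangement of vector-valued functions', *Comm. Pure Appl. Math.* **44**, 375–417.

R. M. Dudley (1987), 'Universal Donsker classes and metric entropy', *Ann. Probability* **15**, 1306–1326.

A. Dvoretzky (1961), 'Some results on convex bodies and Banach spaces', *Proc. Internat. Sympos. Linear Spaces, Jerusalem* 1960, 123–160.

M. Gromov and V. D. Milman (1983), 'A topological application of the isoperimetric inequality', *Amer. J. Math.* **105**, 843–854.

M. J. Kearns and R. E. Schapire (1994), 'Efficient distribution-free learning of probabilistic concepts', *J. Comput. System Sci.* **48**, 464–497.

L. Lovász and B. Szegedy (2010), 'Regularity partitions and the topology of graphons', *An irregular mind* (Springer), 415–446.

K. Marton (1986), 'A simple proof of the blowing-up lemma', *IEEE Trans. Inform. Theory* **32**, 445–446.

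S. Mendelson and R. Vershynin (2003), 'Entropy and the combinatorial dimension', *Invent. Math.* **152**, 37–55.

D. Pollard (1982), 'A central limit theorem for empirical processes', *J. Austral. Math. Soc. Ser. A* **33**, 235–248.

M. Talagrand (1996), 'Transportation cost for Gaussian and other product measures', *Geom. Funct. Anal.* **6**, 587–600.
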